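# On the Number of Classes Needed for Neural Collapse to Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, György and Hutter explained few-shot transfer by showing that neural collapse on random source classes carries over to new classes. Their bounds require the number of source classes to exceed the capacity of the network, although the effect is observed with a few dozen classes. We show that far fewer classes can suffice. Split an isoperimetric distribution, in any way, into $N$ equally likely classes. For depth-$q$ networks with bounded spectral norms and smooth or noisy activations, collapse on about $(\log N)^q$ random classes implies collapse on new classes, for every width and input dimension. The exponent is sharp for smooth activations, while noiseless ReLU networks need polynomially many classes. The upper bound follows from a distribution-free principle: generalization across classes depends only on the complexity of the network on a ball whose radius is the transport distance between the classes. Finally, for arbitrary feature maps of bounded sensitivity, and given a generative model of the unlabeled data, $(\log N)^{\Theta(1/\varepsilon)}$ classes are necessary and sufficient to learn features with within-class variance $O(\varepsilon)$.

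## 1 Introduction

When labels for a task are scarce, a common remedy is to train a large classifier on other classes, freeze its penultimate layer, and fit a simple rule on top. This competes with algorithms designed for few-shot learning (Tian et al., 2020; Dhillon et al., 2020). Galanti et al. (2022) explained this through neural collapse, the tendency of trained features to cluster around their class means (Papyan et al., 2020). They modeled classes as random draws from a common distribution, and showed that collapse on $l$ source classes generalizes to new classes as $l$ grows.

In that theory a class is worth one data point. In the improved version (Galanti et al., 2023), the gap between source and target classes scales as $\sup\|x\|\prod_r\|W^r\|_F/\sqrt l$, where the $W^r$ are the weight matrices. For standardized inputs in $\mathbb R^d$, $q$ orthogonal layers and $p$ features, this requires $l\gtrsim p\,d^{\,q}$. The experiments of Galanti et al. (2022) use at most 64 classes. One would expect the many samples within each class to pay for the size of the network, and the classes to pay for something much smaller. This paper identifies that smaller quantity.

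**Contributions.** We prove, for any family of Lipschitz feature maps, that the number of classes needed is controlled by the complexity of the family on balls of radius about $\rho$, where $\rho$ measures how far samples must be moved to turn one class into another (Theorem 1). If the pooled data are isoperimetric, every system of $N$ equally likely classes has $\rho=O(\sqrt{\log N})$. For deep networks this replaces $p\,d^{\,q}$ by $p(\log N)^q$ (Theorem 2), and we prove a matching lower bound (Theorem 3). The number of parameters is charged only to the total number of samples (Proposition 1). We then drop all assumptions on the architecture and determine, up to a constant in the exponent, how many classes the best learner needs (Theorem 4).

Sections 2 and 3 give the definitions. Section 4 contains the generalization bounds, Section 5 studies their optimality, and Section 6 concludes. All proofs are in the appendix.

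### 1.1 Other Related Work

Bounds for learning from random tasks (Baxter, 2000; Maurer et al., 2016) also charge the complexity of the representation to the number of tasks. Tripuraneni et al. (2020) and Du et al. (2021) charge it to the total sample size. They assume a well-specified shared representation, task diversity and comparable input distributions, whereas classes may have disjoint supports. Distances between tasks appear in Redko et al. (2017) and Jose and Simeone (2021), but as additive terms that do not vanish with more data. Here the distance is divided by $\sqrt l$. Luthra et al. (2026) sharpen a complementary step, from the geometry of a given feature map to its few-shot error.

The isoperimetry assumption is borrowed from Bubeck and Sellke (2021), and its link with transport is classical (Marton, 1986; Talagrand, 1996). To apply our principle we need width-free estimates for networks on a ball. These build on the layer-peeling arguments of Golowich et al. (2018), Vardi et al. (2022) and Magen and Shamir (2023), and on the localization idea of Srebro et al. (2010). Vardi et al. discovered that smoothness matters under spectral constraints, and our lower-bound gadget uses their observation about sign matrices. Fathollah Pour and Ashtiani (2022) used noise to control the capacity of compositions.

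Theorem 4 uses the level inequalities that originate with Kahn et al. (1988). Its closest relative is the $d^{\Theta(1/\varepsilon)}$ sample complexity of Lipschitz regression (Bizeul and Klartag, 2025). Here again, $\log N$ takes the place of $d$.

## 2 Problem Setup

A class is a distribution $P$ on $\mathbb R^d$, and $\mathcal D$ is a distribution over classes. The *pooled distribution* is $\nu=\mathbb E_{P\sim\mathcal D}P$. We say that $\mathcal D$ has *resolution* $N\ge2$ if $P\le N\nu$ for every class. This holds whenever $\mathcal D$ is uniform on $N$ classes, however they are arranged.

The source classes $\tilde P_1,\dots,\tilde P_l$, with $l\ge2$, are i.i.d. from $\mathcal D$. The set $\tilde S_c$ consists of $m$ independent samples from $\tilde P_c$. A target task consists of $k$ fresh classes with $n_c\ge1$ samples each. For a feature map $f:\mathbb R^d\to\mathbb R^p$, let $\mathrm{Err}(f)$ be the expected target error of the nearest-empirical-mean classifier on top of $f$.

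A *network of depth $q$* is a map
$$f(x)=W^q\sigma\big(W^{q-1}\cdots\sigma(W^1x+b^1)\cdots+b^{q-1}\big)+b^q .$$
Widths and biases are unrestricted. The activations act coordinatewise, are 1-Lipschitz, and may differ between neurons. They are *$\beta$-smooth* if their derivatives are $\beta$-Lipschitz, where $\beta>0$.

A network has *noise level* $\varsigma>0$ if each hidden neuron computes $\sigma(t+\varsigma\xi)+\varsigma\xi'$ in place of $\sigma(t)$. Here $\xi,\xi'$ are standard logistic variables, drawn independently for each neuron and each input. For randomized feature maps, means and variances include the internal randomness.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\lambda=\log(2l)$, and $C$ is a universal constant that may change between lines. $\mathrm{Avg}_{i\ne j}$ averages over ordered pairs in $[l]$. A finite sample is identified with its empirical distribution. All inputs and features have finite second moments. As usual, suprema are assumed measurable.

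## 3 Neural Collapse and the Transport Radius

Write
$$\mu_f(P)=\mathbb E_Pf,\qquad s_f(P)^2=\mathrm{Var}_f(P)=\mathbb E_P\|f-\mu_f(P)\|^2,\qquad \alpha_f(P,P')=\|\mu_f(P)-\mu_f(P')\| .$$
Galanti et al. (2022) measure collapse by the class-distance normalized variance (CDNV), which is $(s_f(P)^2+s_f(P')^2)/(2\alpha_f(P,P')^2)$. We cap it at 1 and add a margin $\gamma\ge0$. Let
$$\Psi_\gamma(s,s',\alpha)=\min\Big\{1,\ \frac{(s+\gamma)^2+(s'+\gamma)^2}{2(\alpha-\gamma)^2}\Big\}\quad\text{if }\alpha>\gamma,$$
and $\Psi_\gamma=1$ otherwise. Define
$$V_f^\gamma(P,P')=\Psi_\gamma\big(s_f(P),s_f(P'),\alpha_f(P,P')\big).$$
Thus $V^0_f$ is the capped CDNV, and no minimum distance between class means is assumed. For nonnegative arguments,
$$s\le\hat s+\eta,\quad s'\le\hat s'+\eta,\quad \alpha\ge\hat\alpha-\eta\quad\Longrightarrow\quad\Psi_\gamma(s,s',\alpha)\le\Psi_{\gamma+\eta}(\hat s,\hat s',\hat\alpha).\tag{1}$$

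We say that $\mathcal D$ has *transport radius* $\rho$ if there is one reference distribution $\nu_0$ such that every class $P$ admits a coupling of $X\sim P$ and $Z\sim\nu_0$ with
$$\Pr\big[\|X-Z\|>\rho\sqrt j\,\big]\le2^{-j}\qquad(j=1,2,\dots).$$

For bounded inputs one can always take $\rho=\sup\|x\|$, but $\rho$ is often much smaller. Suppose that $x=G(z,\theta)$, where the nuisance $z$ has the same law in all classes and the class parameter satisfies $\|\theta\|\le\rho$. If $G$ is 1-Lipschitz in $\theta$, the radius is $\rho$, however complicated the dependence on $z$.

A small radius also arises with no assumption on the classes. Call $\nu$ *$\tau$-isoperimetric* if every 1-Lipschitz function $g$ satisfies
$$\nu\big(|g-\mathbb E_\nu g|\ge t\big)\le2e^{-t^2/(2\tau^2)}\qquad(t>0).$$
Every $\tau$-Lipschitz image of a standard Gaussian has this property, in any dimension.

**Lemma 1.** *If $\mathcal D$ has resolution $N$ and $\nu$ is $\tau$-isoperimetric, then $\mathcal D$ has transport radius $5\tau\sqrt{\log N}$.*

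Isoperimetry is compatible with collapse. For example, the classes may be the $N$ quantile cells of the output of a Lipschitz network on Gaussian inputs.

## 4 Neural Collapse on Unseen Data

### 4.1 Generalization to New Samples from the Same Class

We start with a routine bound that shows where the size of the network enters.

**Proposition 1.** *Let $\gamma>0$. Let $\mathcal F$ be a family of deterministic maps with $\|f(x)\|\le b$ on the support of $\nu$. Suppose that $\mathcal F$ contains a $\gamma/8$-cover of itself, in the uniform norm on that support, of size $e^H$. Then with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$\mathrm{Avg}_{i\ne j}V_f^{\gamma}(\tilde P_i,\tilde P_j)\le\mathrm{Avg}_{i\ne j}V_f^{2\gamma}(\tilde S_i,\tilde S_j)+\frac{256\,b^2}{\gamma^2}\Big(\frac{\log4}{m}+\frac{H+\log(1/\delta)}{lm}\Big).$$

For a fixed architecture with bounded inputs and parameters, $H$ is the number of parameters up to depth and logarithmic factors. It is divided by the total sample size $lm$.

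### 4.2 Generalization to New Classes

For a class $\mathcal G$ of real functions on $\mathbb R^d$, define its *local complexity* at radius $R$ by
$$\kappa_{\mathcal G}(R)=\sup\ \frac1{\sqrt n}\,\mathbb E_\zeta\sup_{g\in\mathcal G}\Big|\sum_{c=1}^n\zeta_c\big(g(z+\Delta_c)-g(z)\big)\Big| .$$
The $\zeta_c$ are independent uniform signs. The outer supremum is over $n\le l$, a single center $z\in\mathbb R^d$, and displacements with $\|\Delta_c\|\le R$.

A family $\mathcal F$ is *built on* $\mathcal G$ if each $f\in\mathcal F$ has the form $(w_1g_1,\dots,w_pg_p)$ with $g_j\in\mathcal G$ and $\|w\|\le1$. Every family is built on $\sqrt p$ times its coordinate functions. We allow $(g_1,\dots,g_p)$ to be random and drawn afresh, independently of the input. In that case $w$ is deterministic, and Lipschitz bounds must hold for every draw.

**Theorem 1.** *Let $\mathcal D$ have transport radius $\rho$, and put $R=\rho\sqrt{\lceil\log_2l\rceil}$. Let $\mathcal F$ be a family of $B$-Lipschitz maps built on $\mathcal G$, and put $K=\max\{\kappa_{\mathcal G}(R),BR\}$. For any $\gamma>0$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
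$$\mathbb E_{P,P'\sim\mathcal D}V_f^0(P,P')\le\mathrm{Avg}_{i\ne j}V_f^\gamma(\tilde P_i,\tilde P_j)+\frac{C\lambda^4K}{\gamma\sqrt l}+\sqrt{\frac{2\log(1/\delta)}{l}}.\tag{2}$$

The idea is as follows. Galanti et al. (2022) bound a Rademacher average over classes by drawing one point from each class, independently, and moving the supremum inside the expectation. That step is valid for *any* joint law of the points. We choose a law under which all of them lie near one common point. Only the behavior of the network on that ball then matters, although the ball itself ranges over the whole data distribution. The remaining work is to handle variances, which involve two far-apart balls, and to avoid losing powers of $\rho$.

**Theorem 2.** *Let $\mathcal D$ have transport radius $\rho$, and let $M\ge1$. For each of the following families of depth-$q$ networks, (2) holds with $C\lambda^4K$ replaced by $(C\lambda)^{5q}M^q\rho\cdot A$.*

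*(a) All $\|W^r\|_F\le M$, with arbitrary activations. Here $A=1$.*

*(b) All $\|W^r\|\le M$, with $\beta$-smooth activations. Here $A=\sqrt p\,(1+\beta M^q\rho)^{q-1}$.*

*(c) All $\|W^r\|\le M$, with arbitrary activations (such as ReLU) and noise level $\varsigma$. Here $A$ is as in (b), with $\beta=2/\varsigma$.*

*In particular, let $\mathcal D$ have resolution $N$, let $\nu$ be $\tau$-isoperimetric, and fix $q,M,\beta,\tau$. In cases (b) and (c), the gap between target and source is at most $\varepsilon$ once*
$$l\ \ge\ \tilde O\Big(\frac{p\,(\log N)^q}{\gamma^2\varepsilon^2}\Big)+\frac{8\log(1/\delta)}{\varepsilon^2},$$
*where $\tilde O$ hides powers of the logarithm of its argument. In case (a), $p(\log N)^q$ is replaced by $\log N$.*

Neither the widths, the input dimension nor the input norm appear. Case (a) covers the networks of Galanti et al. (2023) and, at fixed depth and up to logarithms, replaces their $\sup\|x\|$ by $\rho$. Cases (b) and (c) also allow Frobenius norms that grow with the width.

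### 4.3 CDNV and Classification Error

The last step is a capped version of Proposition 5 of Galanti et al. (2022).

**Lemma 2.** *For every $f$ and every $n_c\ge1$, we have $\mathrm{Err}(f)\le20(k-1)\,\mathbb E\,V_f^0(P,P')$.*

Consider isoperimetric data and a family of smooth networks that satisfies the assumptions of Proposition 1 and Theorem 2(b). Combining the three results, with high probability every network in the family satisfies
$$\frac{\mathrm{Err}(f)}{20(k-1)}\le\mathrm{Avg}_{i\ne j}V_f^{2\gamma}(\tilde S_i,\tilde S_j)+O\Big(\frac{\lambda^{5q}}{\gamma}\sqrt{\frac{p(\log N)^q}{l}}+\frac1{\sqrt l}\Big)+O\Big(\frac{b^2}{\gamma^2}\Big(\frac1m+\frac H{lm}\Big)\Big).$$
The first term is observed on the training set. The bound holds regardless of how the network was trained.

## 5 Optimality

### 5.1 The Exponent Is Sharp

**Theorem 3.** *Fix $q\ge1$, $\varepsilon\in(0,1)$ and a non-affine 1-Lipschitz activation $\sigma$. There is $c_0>0$ such that the following holds for all fixed $p,\gamma,n_c$ and all large $N$. There is a uniform distribution on $N$ classes, with 1-isoperimetric pooled distribution, such that if*
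$$2\le l\le c_0\,p\,(\log N)^q/\gamma^2,$$
*then with probability at least $1-\varepsilon$ some depth-$q$ network $f$ with activation $\sigma$ and all $\|W^r\|\le1$ satisfies*
$$\mathrm{Avg}_{i\ne j}V_f^\gamma(\tilde P_i,\tilde P_j)\le\varepsilon\qquad\text{and}\qquad\mathrm{Err}(f)\ge\tfrac12-\varepsilon\quad\text{for }k=2 .$$
*For noiseless ReLU networks of depth 2, the same conclusion holds for all $2\le l\le N^{1/3}$.*

So Theorem 2(b) has the right dependence on $N$, $p$ and $\gamma$, up to powers of $\log l$. Each layer costs one factor of $\log N$. For ReLU networks, any fixed amount of noise reduces the number of classes from polynomial to polylogarithmic in $N$.

The ReLU gadget in the proof also shatters $e_1,\dots,e_l$ with unit spectral norms, in line with Theorem 1 of Vardi et al. (2022). Hence Proposition 4 of Galanti et al. (2022), which is stated for noiseless ReLU networks under spectral constraints alone, needs an additional hypothesis such as a Frobenius bound.

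### 5.2 Arbitrary Feature Maps

Theorem 3 shows that collapse on few classes certifies nothing for general Lipschitz maps. A different statistic of the same classes does, if the unlabeled data distribution is known.

Suppose that $\nu$ is the law of $G(z)$, for a known map $G$ and a standard Gaussian vector $z$. Define the average within-class variance and the sensitivity of $f$ by
$$w(f)^2=\mathbb E_{P\sim\mathcal D}\mathrm{Var}_f(P),\qquad\mathcal E(f)=\mathbb E\|\nabla(f\circ G)(z)\|_F^2 .$$
If $G$ is $\tau$-Lipschitz and $f$ is $B$-Lipschitz, then $\mathcal E(f)\le p\tau^2B^2$, whatever the architecture.

Markov's inequality gives
$$\mathbb E\,V^0_f(P,P')\le3w(f)^2/\gamma^2+\Pr_{x,x'\sim\nu}\big[\|f(x)-f(x')\|\le3\gamma\big].$$
The last term needs no labels. Thus the source classes are needed only to estimate $w(f)$.

Let $\Pi$ be the orthogonal projection onto the Hermite polynomials in $z$ of degrees $1,\dots,r$. Put $h_P=(dP/d\nu)\circ G$ and $F=f\circ G$, and define
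$$\hat w(f)^2=\Big(\mathbb E\|\Pi F\|^2-\frac1l\sum_{c=1}^l\big\|\mathbb E[(\Pi h_{\tilde P_c})\,F]\big\|^2\Big)_+ .$$
For disjoint classes, $\Pi h_P$ is a centered and rescaled least-squares classifier of degree $r$ for the class $P$ against the rest. So $\hat w$ rewards features that covary, on unlabeled data, with the scores of the source classifiers.

**Theorem 4.**

*(a) Let $\mathcal D$ have resolution $N\ge8$, let $r\ge1$, and let $l\ge e^4r^2(\log N)^{2r}/\delta$. With probability at least $1-\delta$, every feature map of every dimension satisfies*
$$|w(f)-\hat w(f)|\le2\sqrt{\mathcal E(f)/r}.$$

*(b) Fix $r\ge1$ and $\eta>0$, and let $l=o((\log N)^r)$. Consider any learner that receives $\nu$ and $\tilde P_1,\dots,\tilde P_l$ and returns a map $\hat f$ with $\mathrm{Var}_{\hat f}(\nu)=1$. For all large $N$, there are a class distribution of resolution $N$ with standard Gaussian $\nu$, and a map $f^*$, such that*
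$$\mathrm{Var}_{f^*}(\nu)=1,\qquad\mathcal E(f^*)\le9,\qquad w(f^*)^2\le\eta,\qquad\text{but}\qquad\mathbb E\,w(\hat f)^2\ge\frac1{4r}.$$

Suppose that some unit-variance map has $\mathcal E\le9$ and $w^2\le\varepsilon$. By (a), minimizing $\hat w$ over unit-variance maps with $\mathcal E\le9$ gives $w(\hat f)\le\sqrt\varepsilon+12/\sqrt r$. By (b), no learner improves on the order $1/\sqrt r$. For small $\varepsilon$, the minimax number of classes needed to reach $w^2=O(\varepsilon)$ is therefore $(\log N)^{\Theta(1/\varepsilon)}$.

## 6 Conclusions

Generalization across classes is governed by how far apart the classes are as distributions. Under isoperimetry, $N$ classes in any dimension are as close as typical points in dimension $\log N$. As a result, polylogarithmically many classes suffice for collapse to generalize, even for networks with far more parameters than classes.

The results have limits. Like the earlier theory, they do not prove that training produces collapse. The bounds are exponential in the depth and are not meant as numerical estimates. Cases (b) and (c) of Theorem 2 are informative only when $l$ exceeds $p$. Theorem 4 counts classes only, and treats each source class and the generator as known. Whether natural image classes have a small transport radius is an empirical question.

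## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- G. Dhillon, P. Chaudhari, A. Ravichandran, S. Soatto. A baseline for few-shot image classification. *ICLR*, 2020.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
- A. Fathollah Pour, H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*, 2022.
- T. Galanti, A. György, M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022.
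- T. Galanti, A. György, M. Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. arXiv:2212.12532, 2023.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- S. Jose, O. Simeone. An information-theoretic analysis of the impact of task similarity on meta-learning. arXiv:2101.08390, 2021.
- J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.
- A. Luthra, Y. Salunkhe, T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
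- V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- I. Redko, A. Habrard, M. Sebban. Theoretical analysis of domain adaptation with optimal transport. *ECML*, 2017.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Y. Tian, Y. Wang, D. Krishnan, J. Tenenbaum, P. Isola. Rethinking few-shot image classification: a good embedding is all you need? *ECCV*, 2020.
- N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
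- G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

## A Proofs of Lemma 1, Proposition 1 and Lemma 2

**Proof of Lemma 1.** We use Strassen's theorem (1965). Probability measures $\pi,\pi'$ on $\mathbb R^d$ have a coupling with $\Pr[\|X-Z\|>r]\le\eta$ if $\pi(A)\le\pi'(A^r)+\eta$ for all closed $A$. Here $A^r$ is the closed $r$-neighborhood of $A$.

We couple $P$ with $\nu$ in rounds. Before round $j\ge1$, the uncoupled parts $\pi\le P$ and $\pi'\le\nu$ each have mass $2^{1-j}$. Put $r=5\tau\sqrt{j\log N}$.

For a nonempty closed set $A$, the function $g=\mathrm{dist}(\cdot,A)$ vanishes on $A$ and exceeds $r$ outside $A^r$. So either $A$ or the complement of $A^r$ lies in $\{|g-\mathbb E_\nu g|\ge r/2\}$. This set has $\nu$-measure at most $2N^{-3j}\le2^{-j}/N$.

In the first case $\pi(A)\le2^{-j}$, and in the second case $\pi'(A^r)\ge2^{-j}$. In both cases $\pi(A)\le\pi'(A^r)+2^{-j}$. Applying Strassen's theorem to the normalized measures, we can couple mass exactly $2^{-j}$ at distance at most $r$.

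The sum of these partial couplings is a coupling of $P$ and $\nu$. The rounds after $j$ carry total mass $2^{-j}$, which is the required tail bound. ∎

**Proof of Proposition 1.** Condition on the source classes and put $a=\gamma/4$. For $g$ in the cover, call class $c$ *bad* if
$$\|\mu_g(\tilde S_c)-\mu_g(\tilde P_c)\|>a\qquad\text{or}\qquad s_g(\tilde P_c)>s_g(\tilde S_c)+2a .$$
Let $\theta=ma^2/(8b^2)$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), the first event has probability at most $2e^{-\theta}$.

Write $s=s_g(\tilde P_c)$ and $Y=\|g(x)-\mu_g(\tilde P_c)\|^2$, so that $\mathbb EY=s^2$ and $\mathbb EY^2\le4b^2s^2$. If only the second event occurs, the sample mean $\bar Y$ satisfies $\bar Y^{1/2}\le s_g(\tilde S_c)+a<s-a$. Hence $\bar Y\le s^2-as$. By the lower-tail bound for nonnegative variables, this has probability at most $\exp(-ma^2s^2/(2\mathbb EY^2))\le e^{-\theta}$.

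Each class is thus bad with probability at most $3e^{-\theta}$, and the number $n_g$ of bad classes satisfies $\mathbb Ee^{\theta n_g}\le4^l$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $g$ in the cover has
$$n_g\le\big(l\log4+H+\log(1/\delta)\big)/\theta .$$

Let $f$ be within $\gamma/8$ of $g$. For two classes that are not bad, the hypotheses of (1) hold between the population and empirical statistics of $f$, with $\eta=2a+4\cdot\gamma/8=\gamma$. The remaining pairs form a fraction at most $2n_g/l$. ∎

**Proof of Lemma 2.** Let $x\sim P_i$, and denote the true and empirical feature means by $\mu_i$ and $\hat\mu_i$. If $f(x)$ is at least as close to $\hat\mu_j$ as to $\hat\mu_i$, then
$$\|\mu_i-\mu_j\|\le2\|f(x)-\mu_i\|+\|\hat\mu_i-\mu_i\|+\|\hat\mu_j-\mu_j\| .$$
The right side has second moment at most $(3s_f(P_i)+s_f(P_j))^2\le10(s_f(P_i)^2+s_f(P_j)^2)$. By Markov's inequality, the event has probability at most $20V_f^0(P_i,P_j)$. Sum over $j\ne i$ and average over the classes. ∎

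## B Proof of Theorem 1

### B.1 Two Lemmas

Let $n\le l$ and $T\subset\mathbb R^n$. Functions of vectors, such as $u^2$, are applied coordinatewise. Define
$$\kappa(T)=\max_{\emptyset\ne J\subset[n]}|J|^{-1/2}\,\mathbb E\sup_{t\in T}\Big|\sum_{c\in J}\zeta_ct_c\Big| ,$$
with independent uniform signs. This quantity does not increase when coordinates are deleted. It also bounds every entry of every $t\in T$ in absolute value.

A set $J$ is *$\eta$-shattered* if there are levels $y_c$ such that, for each sign vector $\zeta$, some $t\in T$ has $\zeta_c(t_c-y_c)\ge\eta$ for all $c\in J$. Let $\mathrm{fat}_\eta(T)$ be the largest size of such a set. Summing over $J$ and averaging over $\zeta$ gives $\mathrm{fat}_\eta(T)\le\kappa(T)^2/\eta^2$.

We use the following theorem (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). If $T\subset I^n$ for an interval $I$ of length $b\ge\eta$, then $T$ has a sup-norm $\eta$-cover in $I^n$ whose log-size is at most
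$$C\big(1+\mathrm{fat}_{\eta/4}(T)\big)\log^2(2nb/\eta).\tag{3}$$

We also use *paired* signs. The coordinates are grouped in pairs, and the pairs are independent and uniform on $\{(1,-1),(-1,1)\}$. Paired signs sum to zero. For both independent and paired signs,
$$\mathbb E\zeta=0,\qquad\Pr\big[|\langle\zeta,v\rangle|>t\|v\|\big]\le2e^{-t^2/4}.$$

**Lemma 3.** *Let $\kappa(T)\le\kappa$. Let $U$ be the set of vectors $\psi(t)$, where $t\in T$ and $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz with $|\psi(0)|\le\kappa$. For independent or paired signs, let $Y$ be the least number such that*
$$|\langle\zeta,u\rangle|\le Y\sqrt n\quad\text{and}\quad|\langle\zeta,u^2\rangle|\le Y\|u\|\qquad\text{for all }u\in U .$$
*Then $(\mathbb EY^2)^{1/2}\le C\lambda^2\kappa$.*

*Proof.* Put $\eta_i=2^{1-i}\kappa$. Let $i_*$ be the first index with $\eta_{i_*}\le\kappa/\sqrt n$, so that $1\le i_*\le C\lambda$.

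On $[-\kappa,\kappa]$, the admissible functions $\psi$ have a uniform $\eta_i/2$-cover by $e^{C\kappa/\eta_i}$ piecewise linear functions. Combine it with the $\eta_i/2$-cover of $T$ given by (3). For $1\le i\le i_*$, this yields an $\eta_i$-cover of $U$ with log-size at most $C(\lambda\kappa/\eta_i)^2$.

Given $u\in U$, take its approximant in the $i$-th cover. Move each coordinate toward zero by $\eta_i$, stopping at zero, and call the result $u^i$. Put $u^0=0$. Then, for all $i$ and $c$,
$$|u_c^i|\le|u_c|,\qquad|u_c^i-u_c|\le2\eta_i .$$
Consequently,
$$\|u^i-u^{i-1}\|\le6\eta_i\sqrt n,\qquad\|(u^i)^2-(u^{i-1})^2\|\le12\eta_i\|u\| .$$

Let $Y_i$ be the maximum of $|\langle\zeta,v\rangle|/\|v\|$ over all nonzero differences $v$ of these two forms at level $i$. The number of such differences has logarithm at most $C(\lambda\kappa/\eta_i)^2$. The sub-Gaussian tail therefore gives $\eta_i(\mathbb EY_i^2)^{1/2}\le C\lambda\kappa$.

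The remainders satisfy $\|u-u^{i_*}\|_1\le2\kappa\sqrt n$ and $\|u^2-(u^{i_*})^2\|_1\le4\kappa\|u\|$. Telescoping gives $Y\le4\kappa+12\sum_{i\le i_*}\eta_iY_i$, and the claim follows. ∎

**Lemma 4.** *Let $S\subset[0,\infty)^n$, and suppose that the coordinates of each $s\in S$ differ from one another by at most $b$. Suppose also that for each $J$ of even size, with paired signs on $J$, there is a random variable $Y\ge0$ with $\mathbb EY^2\le K_1^2$ and*
$$\sum_{c\in J}\zeta_cs_c^2\le Y\Big(\sum_{c\in J}s_c^2\Big)^{1/2}\qquad\text{for all }s\in S.\tag{4}$$
*Then $\mathrm{fat}_\eta(S)\le(1+6K_1^2/\eta^2)\big(1+\log_2(1+b/\eta)\big)$.*

*Proof.* The levels of a shattered set are at least $\eta$ and differ by at most $b$. So the set splits into at most $1+\log_2(1+b/\eta)$ groups, each with levels in some interval $[y,2y]$, where $y\ge\eta$. Drop at most one index from a group to obtain a set $J$ of even size.

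For each $\zeta$, choose a witness $s$ to the shattering, and put
$$D=\sum_{c\in J}\zeta_c(s_c^2-y_c^2)=\sum_{c\in J}|s_c^2-y_c^2|\ \ge\ \eta y|J| .$$
By (4), we have $D+\sum_J\zeta_cy_c^2\le Y(4y^2|J|+D)^{1/2}$. Taking expectations and using Cauchy–Schwarz gives $\mathbb ED\le K_1(4y^2|J|+\mathbb ED)^{1/2}$. Hence
$$\eta y|J|\le\mathbb ED\le K_1^2+2K_1y\sqrt{|J|}.$$
Since $y\ge\eta$, the number $x=\eta\sqrt{|J|}/K_1$ satisfies $x^2\le1+2x$. Thus $x^2\le6$. ∎

### B.2 The Main Argument

The tail condition gives $\mathbb E\|X-Z\|^2\le2\rho^2$. So all distances between class means satisfy $\alpha_f\le2\sqrt2B\rho\le2\sqrt2K$. If $\gamma\ge3K$, then $V_f^\gamma\equiv1$. If $\gamma\le12K/\sqrt l$, the right side of (2) exceeds 1 when $C\ge12$. We may therefore assume
$$12K/\sqrt l\le\gamma\le3K.\tag{5}$$

In Steps 1–4 we fix $n\le l$ pairs of classes $(P_c,P_c')$ and cover the values of $s_f(P_c)$, $s_f(P_c')$ and $\alpha_f(P_c,P_c')$.

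**Step 1: coupling.** Draw one $Z\sim\nu_0$. Given $Z$, draw $X_c\sim P_c$ and $X'_c\sim P'_c$ from their couplings with $Z$. Let $\Delta_c$ be the projection of $X_c-Z$ onto the ball of radius $R$, and define $\Delta'_c$ likewise. Then
$$\mathbb E\|X_c-Z-\Delta_c\|^2\le\mathbb E\big(\|X_c-Z\|^2-R^2\big)_+\le\rho^2\sum_{j\ge\lceil\log_2l\rceil}2^{-j}\le\frac{2\rho^2}l .$$
Replace each class by the law of $Z$ plus its displacement. By (5), every feature mean and standard deviation changes by at most $B\rho\sqrt{2/l}\le\gamma/8$. Denote the modified statistics by $\bar s_c,\bar s_c',\bar\alpha_c$.

Let $\omega$ collect $Z$ and all displacements, and put
$$T(\omega)=\big\{(g(Z+\Delta_c)-g(Z))_{c\le n}:g\in\mathcal G\big\}.$$
By the definition of local complexity, $\kappa(T(\omega))\le K$ for every $\omega$. The same holds with $\Delta'_c$ in place of $\Delta_c$.

In Steps 2 and 3 we verify (4). There the signs are paired, and norms and inner products over $c$ are restricted to $J$.

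**Step 2: distances.** For $f=(w_jg_j)_j$, put $v_{jc}=\mathbb E[g_j(Z+\Delta_c)-g_j(Z+\Delta_c')]$. Then $\bar\alpha_c^2=\sum_jw_j^2v_{jc}^2$. By Jensen's inequality, the set of all such vectors $v_j$ has $\kappa\le2K$. Lemma 3 and $\|w\|\le1$ give
$$\langle\zeta,\bar\alpha^2\rangle\le Y\sum_jw_j^2\|v_j\|\le Y\Big(\sum_jw_j^2\|v_j\|^2\Big)^{1/2}=Y\|\bar\alpha\| .$$
So (4) holds with $K_1=C\lambda^2K$. Moreover, $0\le\bar\alpha_c\le2BR\le2K$.

**Step 3: variances.** Mark an independent copy of all the randomness with a star, and now put
$$v_{jc}=g_j(Z+\Delta_c)-g_j^*(Z^*+\Delta_c^*).$$
Then $2\bar s_c^2=\mathbb E\sum_jw_j^2v_{jc}^2$.

We can write $v_{jc}=o_j+t_{jc}$. Here $o_j=g_j(Z)-g_j^*(Z^*)$ does not depend on $c$, and $t_j$ lies in the set $T(\omega)-T(\omega^*)$, which has $\kappa\le2K$. Apply Lemma 3 to this set with $\kappa=4K$, obtaining $Y=Y(\zeta,\omega,\omega^*)$. There are two cases.

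- If $|o_j|\le4K$, then $v_j\in U$, so $\langle\zeta,v_j^2\rangle\le Y\|v_j\|$.
- If $|o_j|>4K$, then $|t_{jc}|\le|o_j|/2\le|v_{jc}|$ for all $c$. The signs sum to zero, so the term $o_j^2$ cancels, and
$$\langle\zeta,v_j^2\rangle=2o_j\langle\zeta,t_j\rangle+\langle\zeta,t_j^2\rangle\le2|o_j|Y\sqrt{|J|}+Y\|t_j\|\le5Y\|v_j\| .$$

Sum over $j$ with weights $w_j^2$, and average over everything except $\zeta$. By Cauchy–Schwarz,
$$2\langle\zeta,\bar s^2\rangle\le5\big(\mathbb E_{\omega,\omega^*}Y^2\big)^{1/2}\sqrt2\,\|\bar s\| .$$
So (4) holds again with $K_1=C\lambda^2K$. The coordinates of $\bar s$ differ by at most $2K$, because $\|f(Z+\Delta_c)-f(Z+\Delta_{c'})\|\le2BR$. The same argument applies to $\bar s'$.

**Step 4: covering.** By Lemma 4 and (5), the three sets of vectors $\bar s,\bar s',\bar\alpha$ have $\mathrm{fat}_{\gamma/16}\le C\lambda^5K^2/\gamma^2$.

Clip all standard deviations at $4K$. Clipping does not increase the fat-shattering dimension. It also leaves $V^0_f$ and $V_f^\gamma$ unchanged, since $(4K)^2\ge2\alpha_f^2$.

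Apply (3) at radius $\gamma/4$, and add the error from Step 1, which is at most $\gamma/4$. We obtain a nonnegative $\gamma/2$-cover of the original clipped statistics, with log-size
$$H_1\le C\lambda^7K^2/\gamma^2 .$$
Evaluate $\Psi_{\gamma/2}$ on this cover and use (1) twice. This gives at most $e^{H_1}$ vectors $\phi\in[0,1]^n$ such that every $f\in\mathcal F$ has one with
$$V_f^0(P_c,P_c')\le\phi_c\le V_f^\gamma(P_c,P_c')\qquad\text{for all }c.\tag{6}$$

**Step 5: symmetrization.** Let
$$\Xi=\sup_{f\in\mathcal F}\big[\mathbb EV_f^0-\mathrm{Avg}_{i\ne j}V_f^\gamma(\tilde P_i,\tilde P_j)\big],\qquad n_0=\lfloor l/2\rfloor .$$
The average over all pairs equals the average, over orderings of the classes, of the mean over $n_0$ disjoint pairs. By Jensen's inequality,
$$\mathbb E\,\Xi\le\mathbb E\sup_f\frac1{n_0}\sum_{c\le n_0}\big[V_f^0(Q_{n_0+c})-V_f^\gamma(Q_c)\big],$$
where $Q_1,\dots,Q_{2n_0}$ are i.i.d. pairs of independent classes.

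Swapping $Q_c$ and $Q_{n_0+c}$ according to independent signs preserves their law. Condition on the $2n_0\le l$ pairs, and apply (6) and Massart's finite-class bound:
$$\mathbb E\,\Xi\le\mathbb E\max_\phi\frac1{n_0}\sum_{c\le n_0}\zeta_c(\phi_{n_0+c}-\phi_c)\le\sqrt{\frac{2H_1}{n_0}}\le\frac{C\lambda^4K}{\gamma\sqrt l}.$$
Changing one source class changes $\Xi$ by at most $2/l$. McDiarmid's inequality now gives (2). ∎

## C Proof of Theorem 2

Divide each $W^r$ by $M$, rescale the biases, and replace each activation in layer $r$ by $t\mapsto\sigma(M^rt)/M^r$. This divides the network by $M^q$ and multiplies $\beta$ by at most $M^q$. So we may assume $M=1$, and hence $B=1$.

Fix a center $z$ and $n\le l$ displacements with $\|\Delta_c\|\le R$. Let $T_r$ be the set of increment vectors $(g(z+\Delta_c)-g(z))_c$, where $g$ ranges over the scalar depth-$r$ networks of the type considered. Affine functions give $\kappa(T_1)\le R$.

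A scalar network of depth $r+1$ equals $\sum_ju_j\sigma_j(g_j)$ plus a constant, where $\|u\|\le1$ and $(g_j)_j$ is a network of depth $r$. Fix $J\subset[n]$. Let $Y$ be given by Lemma 3 for $T_r$ restricted to $J$, with independent signs.

**Case (a).** Write $g_j=w_j\hat g_j$, where $w_j$ is the norm of row $j$ of $W^r$. Zero rows contribute only constants and can be omitted. Then $\|w\|\le1$, and the increment vector $t_j$ of $\hat g_j$ lies in $T_r$.

The increment vector of $\sigma_j(g_j)$ is $w_j\psi_j(t_j)$, where
$$\psi_j(t)=\big[\sigma_j(g_j(z)+w_jt)-\sigma_j(g_j(z))\big]/w_j$$
is 1-Lipschitz and vanishes at 0. Since $\sum_j|u_j|w_j\le1$, the Rademacher sum of the whole network is at most $Y\sqrt{|J|}$. Hence $\kappa(T_{r+1})\le C\lambda^2\kappa(T_r)$.

The family is built on the scalar networks, with $w$ the vector of row norms of $W^q$. Therefore $K\le R(C\lambda^2)^{q-1}$.

**Case (b).** Let $t_j\in T_r$ be the increment vector of $g_j$. The map $(g_j)_j$ is 1-Lipschitz, so $\sum_jt_{jc}^2\le R^2$ for each $c$. Expand
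$$\sigma_j(g_j(z)+t)-\sigma_j(g_j(z))=a_jt+\varphi_j(t),$$
where $|a_j|\le1$, $|\varphi_j(t)|\le\beta t^2/2$ and $|\varphi_j'(t)|\le\beta|t|$.

The linear part $\sum_ju_ja_jt_j$ belongs to $T_r$, since $(u_ja_j)_j$ has norm at most 1 and $\|W^r\|\le1$.

For the remainder, put $\psi_j(t)=\frac13\sqrt{t^2+\varphi_j(t)/\beta}$. The radicand lies in $[t^2/2,3t^2/2]$, and its derivative is at most $3|t|$ in absolute value. So $\psi_j$ is 1-Lipschitz with $\psi_j(0)=0$, and
$$\varphi_j(t)=\beta\big(9\psi_j(t)^2-t^2\big).$$
Lemma 3 gives $|\langle\zeta,\varphi_j(t_j)\rangle|\le10\beta Y\|t_j\|$. By Cauchy–Schwarz,
$$\Big|\sum_ju_j\langle\zeta,\varphi_j(t_j)\rangle\Big|\le10\beta Y\Big(\sum_j\|t_j\|^2\Big)^{1/2}\le10\beta YR\sqrt{|J|}.$$
Hence $\kappa(T_{r+1})\le(1+C\lambda^2\beta R)\,\kappa(T_r)$.

The family is built on $\sqrt p$ times the scalar networks, with $w_j=p^{-1/2}$. Therefore $K\le\sqrt p\,R\,(1+C\lambda^2\beta R)^{q-1}$.

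**Case (c).** We show that a noisy neuron has the same law as a neuron with a random smooth activation. By scaling, take $\varsigma=1$. Let $\Lambda$ and $\ell$ be the logistic distribution function and density, so that $|\ell'|\le\ell$.

Given the pre-activation $t$, the output of the neuron has distribution function
$$F(y,t)=\int\Lambda(y-\sigma(v))\,\ell(v-t)\,dv .$$
This function is smooth, with $\partial_yF>0$. For $u\in(0,1)$, the quantile $S_u(t)$ defined by $F(S_u(t),t)=u$ is therefore smooth in $t$.

Integration by parts gives $\partial_tF=-\int\sigma'(v)\,\ell(y-\sigma(v))\,\ell(v-t)\,dv$. Thus $S_u'=-\partial_tF/\partial_yF$ is the mean of $\sigma'(v)$ under the probability density proportional to
$$\pi_t(v)=\ell\big(S_u(t)-\sigma(v)\big)\,\ell(v-t).$$
It follows that $|S_u'|\le1$, and then that $|\partial_t\log\pi_t|\le2$. Differentiating once more, $S_u''$ is the covariance of $\sigma'$ and $\partial_t\log\pi_t$ under the same density. So $|S_u''|\le2$, which becomes $2/\varsigma$ after rescaling.

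Give each neuron the activation $S_u$, with its own independent uniform $u$. By induction over the layers, for every input the resulting network has the same output law as the noisy network. The two therefore have the same class means and variances. The new network is a random member of family (b) with $\beta=2/\varsigma$, and Theorem 1 allows such maps.

In all three cases, substituting $R\le2\rho\sqrt\lambda$ into Theorem 1 gives the stated bound. The last assertion follows from Lemma 1. ∎

## D Proof of Theorem 3

**The classes.** Let $z$ be standard Gaussian in $\mathbb R^N$, and let the class be $\arg\max_iz_i$. Put
$$a_0=\tfrac13\sqrt{\log N},\qquad x_i=\min\big\{(z_i-\sqrt{\log N})_+,\,a_0\big\}.$$
The pooled distribution is a 1-Lipschitz image of the Gaussian, so it is 1-isoperimetric.

In class $c$, the coordinate $z_c$ has the law of the maximum. Hence
$$\Pr[x_c\ne a_0]=\Pr\big[\max_iz_i<\tfrac43\sqrt{\log N}\big]\le\exp(-N^{1/9-o(1)}).$$
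Given $z_c$, the other coordinates are Gaussians truncated from above. So $\Pr[x_i\ne0]\le N^{-1/2}$ for $i\ne c$.

In both parts of the theorem, $l\le N^{1/3}$ for large $N$. The source classes are then distinct with probability $1-o(1)$. Let $I$ be the set of their indices. In class $c$, the restriction $x_I$ should equal $a_0e_c$ if $c\in I$, and $0$ otherwise. The expected number of coordinates where this fails is at most $2N^{-1/6}$. So the equality holds with probability $1-o(1)$, and its mean squared error is at most $2a_0^2N^{-1/6}=o(1)$.

**A gadget.** Since $\sigma$ is continuous and not affine, there are $b$ and $t_0>0$ with
$$e_0:=\sigma(b+t_0)+\sigma(b-t_0)-2\sigma(b)\ne0 .$$
Given $a\ge\sqrt2t_0$, let $n$ be the largest power of two with $t_0\sqrt{2n}\le a$. Then $n\ge a^2/(4t_0^2)$. Let $\mathsf H$ be an $n\times n$ Hadamard matrix with entries $\pm1$, and define
$$\chi(x)=\frac{\mathrm{sgn}(e_0)}{\sqrt{2n}}\sum_{i=1}^n\Big[\sigma\big(b+\tfrac{t_0}a(\mathsf Hx)_i\big)+\sigma\big(b-\tfrac{t_0}a(\mathsf Hx)_i\big)-2\sigma(b)\Big].$$
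The first layer has spectral norm $t_0\sqrt{2n}/a\le1$, and the output weights have norm 1. Moreover, $\chi(0)=0$, and for every $i$,
$$\chi(ae_i)=|e_0|\sqrt{n/2}\ \ge\ \frac{|e_0|}{3t_0}\,a .$$
So the gadget merges $\Omega(a^2)$ coordinates into one, losing only a constant factor in amplitude.

Arrange gadgets in a tree with $q-1$ levels, starting from amplitude $a_0$. The weight matrices are block diagonal, and each output layer can be multiplied into the next input layer. We obtain a scalar network of depth $q$ with spectral norms at most 1. It has $n_1\ge c_1a_0^{2(q-1)}$ inputs, maps $0$ to $0$, and maps every $a_0e_i$ to the same value $a_1\ge c_1a_0$. Here $c_1>0$ depends only on $\sigma$ and $q$. For $q=1$ the tree is the identity.

**The feature map.** Put
$$L=\lceil2/\varepsilon\rceil,\qquad\Gamma=3\gamma/\sqrt\varepsilon,\qquad n_2=\lfloor a_1^2/(L^3\Gamma^2)\rfloor .$$
For large $N$ we have $n_2\ge1$. For each group $(j,h)\in[p]\times[L]$, take $n_2$ copies of the tree, and add their outputs to feature $j$ with weight $h\Gamma/a_1$. All copies have disjoint inputs. The rows of this last matrix have disjoint supports and squared norm at most $n_2L^3\Gamma^2/a_1^2\le1$. Multiplying it into the output layer preserves the depth and the norm bounds.

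Each group has $n_1n_2\ge c_0(\log N)^q/\gamma^2$ inputs, where $c_0$ depends only on $\sigma,q,\varepsilon$. Spread the coordinates in $I$ as evenly as possible among the $pL$ groups, and feed zero to the unused inputs.

The network is 1-Lipschitz in $x_I$. A source class in group $(j,h)$ therefore has feature mean $h\Gamma e_j+o(1)$ and variance $o(1)$. Two classes in different groups have
$$V_f^\gamma\le\frac{\gamma^2}{(\Gamma-\gamma)^2}+o(1)\le\frac\varepsilon4+o(1).$$
At most a fraction $1/(pL)\le\varepsilon/2$ of the pairs share a group. This proves the claim about the source classes.

With probability $1-o(1)$, both target classes lie outside $I$, and all their samples and the test point are mapped to $0$. Every classifier on top of $f$ thus has error at least $1/2-o(1)$.

**ReLU.** Take $b=0$, any power of two $n\ge l$, and $t_0=a_0/\sqrt{2n}$. Then $e_0=t_0$ and $\chi(a_0e_i)=a_0/2$, regardless of $n$. A single level of gadgets therefore gives $n_1\ge l$, and the rest of the construction is unchanged. ∎

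## E Proof of Theorem 4

### E.1 Upper Bound

Gaussian hypercontractivity states that $\|g\|_t\le(t-1)^{r/2}\|g\|_2$ for $t\ge2$ and every polynomial $g$ of degree at most $r$. Take $t=\log N$. Since $h_P$ is a probability density bounded by $N$,
$$\mathbb E[h_Pg]\le\big(\mathbb E[h_P|g|^t]\big)^{1/t}\le N^{1/t}\|g\|_t\le e(\log N)^{r/2}\|g\|_2 .$$
Hence $\|\Pi h_P\|_2^2\le e^2(\log N)^r$.

Let $\Sigma=\mathbb E_P[\Pi h_P\otimes\Pi h_P]$, and let $\hat\Sigma$ be the corresponding average over the source classes. By independence,
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le e^4(\log N)^{2r}/l .$$
So $\|\hat\Sigma-\Sigma\|\le1/r$ with probability at least $1-\delta$.

For a function $F$ of $z$, define $w(F)$ using the classes with densities $h_P$. This agrees with $w(f)$ when $F=f\circ G$. The functional $w$ is a seminorm that vanishes on constants. Since $\mathbb E_Ph_P=1$,
$$w(F)^2=\mathbb E\|F\|^2-\mathbb E_P\|\mathbb E[h_PF]\|^2\le\mathbb E\|F\|^2 .$$

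Let $F_i$ be the Hermite component of $F=f\circ G$ of degree $i$. Then $\mathcal E(f)=\sum_ii\,\mathbb E\|F_i\|^2$. Therefore
$$|w(F)-w(\Pi F)|\le\Big(\sum_{i>r}\mathbb E\|F_i\|^2\Big)^{1/2}\le\sqrt{\mathcal E(f)/r},$$
and
$$|w(\Pi F)^2-\hat w(f)^2|\le\|\hat\Sigma-\Sigma\|\;\mathbb E\|\Pi F\|^2\le\mathcal E(f)/r .$$
Using $|a-b|\le|a^2-b^2|^{1/2}$ for $a,b\ge0$, and adding the two bounds, proves (a). ∎

### E.2 Lower Bound

**Construction.** Divide $\mathbb R$ into $b$ intervals of equal Gaussian measure. For a standard Gaussian coordinate $u_i$, let $\bar u_i$ be its conditional mean given its interval. Then $v=\mathbb E\bar u_i^2$ tends to 1 as $b\to\infty$. Fix $b$ such that
$$v^r\ge0.9,\qquad2(1-v^r)+\pi^2/b^2\le\eta .$$

Put $d_0=\lfloor\log_bN\rfloor-1$. Let $\nu$ be the standard Gaussian law of $x=(u,y)\in\mathbb R^{d_0}\times\mathbb R$. We identify $y$ with the uniform angle $\theta=2\pi\Phi(y)$, where $\Phi$ is the normal distribution function. The intervals divide $\mathbb R^{d_0}$ into $b^{d_0}$ equally likely cells.

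Let $\phi(u)$ be the vector of all $n=\binom{d_0}r$ multilinear monomials of degree $r$. Note that $l=o(n)$. For $a\in\mathbb R^n$, put $h(u)=\langle a,\phi(u)\rangle$.

A random class is specified by two independent uniform cells and an independent uniform angle $t$. It is the equal mixture of two components, one for each cell. In each component, $u$ is Gaussian conditioned on the cell, and
$$\theta=t-h(\bar u)+\xi\pmod{2\pi},$$
where $\xi$ is independent and uniform on $[-\pi/b,\pi/b]$. The pooled distribution is $\nu$. Each class has density at most $b^{d_0+1}\le N$ with respect to $\nu$.

**A good feature map.** Draw $a\sim\mathcal N(0,I/(rn))$. With probability $1-o(1)$ we have $\|a\|^2\le2/r$. On this event, consider
$$f^*(x)=e^{\mathrm i(\theta+h(u))}\in\mathbb C=\mathbb R^2 .$$
It has mean zero and unit variance under $\nu$, and $\mathcal E(f^*)\le2\pi+r\|a\|^2<9$.

By multilinearity, $h(\bar u)=\mathbb E[h(u)\mid\bar u]$ and $\mathbb E\,\phi(\bar u)\phi(\bar u)^\top=v^rI$. Comparing $f^*$ with the constant $e^{\mathrm it}$ on each class gives
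$$w(f^*)^2\le\mathbb E\big(h(u)-h(\bar u)+\xi\big)^2\le(1-v^r)\|a\|^2+\pi^2/b^2\le\eta .$$

**What the learner knows.** Condition on the learner's randomness, on the cells and angles of the source classes, and on the at most $2l$ values of $h(\bar u)$ on those cells. This determines $\hat f$, which we may take to be centered. Conditionally, $a$ is Gaussian with covariance $Q/(rn)$, where $Q$ is an orthogonal projection with $\mathrm{rank}(I-Q)\le2l$.

Draw a new class, and draw $x_1=(u^1,\theta_1)$ and $x_2=(u^2,\theta_2)$ from its two components. Each has marginal law $\nu$. Two independent samples of a class come from different components with probability $1/2$. Hence
$$\mathbb E\,w(\hat f)^2\ge\tfrac14\mathbb E\|\hat f(x_1)-\hat f(x_2)\|^2=\tfrac12\big(1-\mathbb E\langle\hat f(x_1),\hat f(x_2)\rangle\big).\tag{7}$$

The vectors $u^1,u^2$ are independent standard Gaussians. Given them, $\theta_1$ is uniform and independent of $\theta_2-\theta_1$. Modulo $2\pi$, this difference is $\xi_2-\xi_1$ plus an independent Gaussian with variance
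$$S=\frac{\|Q(\phi(\bar u^1)-\phi(\bar u^2))\|^2}{rn}.$$

Expand $\hat f(u,\theta)=\sum_{j\in\mathbb Z}\hat f_j(u)e^{\mathrm ij\theta}$. Put $A(u)^2=\sum_{j\ne0}\|\hat f_j(u)\|^2$, so that $\mathbb EA(u)^2\le1$. In the correlation in (7), different frequencies are orthogonal. Frequency zero contributes $\|\mathbb E\hat f_0\|^2=0$. Each other frequency is multiplied by a factor of modulus at most $e^{-j^2S/2}\le e^{-S/2}$. By Cauchy–Schwarz and the independence of $u^1,u^2$,
$$\mathbb E\langle\hat f(x_1),\hat f(x_2)\rangle\le\mathbb E\big[e^{-S/2}A(u^1)A(u^2)\big]\le\big(\mathbb Ee^{-S}\big)^{1/2}.\tag{8}$$

**The limit.** As $N\to\infty$, three facts hold.

- $\|\phi(\bar u)\|^2/n\to v^r$ in probability, by the law of large numbers for bounded U-statistics.
- $\mathbb E\langle\phi(\bar u^1),\phi(\bar u^2)\rangle^2/n^2\le1/n\to0$.
- $\mathbb E\|(I-Q)(\phi(\bar u^1)-\phi(\bar u^2))\|^2/n\le4l/n\to0$.

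So $S\to2v^r/r$ in probability, uniformly over the conditioning. Combine (7) and (8), and use $1-e^{-x}\ge0.63x$ on $[0,1]$:
$$\mathbb E\,w(\hat f)^2\ge\tfrac12\big(1-e^{-v^r/r}\big)-o(1)\ge\frac{0.28}r-o(1).$$
This expectation includes the draw of $a$. Since $w(\hat f)^2\le1$, the event $\|a\|^2>2/r$ contributes only $o(1)$. Hence, for large $N$, some $a$ with $\|a\|^2\le2/r$ gives $\mathbb E\,w(\hat f)^2\ge1/(4r)$. ∎
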